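\documentclass[preprint,aps,pre,amsmath,amssymb,nofootinbib]{revtex4-2}
\usepackage{bm}
\usepackage{hyperref}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Matrix--vector cost of an equilibrium Monte Carlo move in the Sherrington--Kirkpatrick model}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Synchronous Monte Carlo updates all $N$ spins of the Sherrington--Kirkpatrick model at once, preserves the Boltzmann distribution, and needs two matrix--vector products per step.
One of them uses a precomputed square root of the shifted coupling matrix.
We ask what an arbitrary update can do if it receives only an equilibrium spin configuration and sees the couplings $J$ only through $k$ adaptively chosen products $J\bm v$.
In the paramagnetic phase at zero field, we prove that an update whose output is in equilibrium, up to a vanishing error in total variation, changes with high probability at most a fraction $O(k^2(\ln^2N/N)^{1/(4k+2)})$ of the spins, apart from a global flip.
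Changing a finite fraction therefore takes at least $(1/8-o(1))\ln N/\ln\ln N$ products.
This order is optimal.
At every positive temperature and every field, we construct an update with $(1/2+o(1))\ln N/\ln\ln N$ products that has vanishing error and changes a finite fraction of the spins with positive probability.
For odd $k\ge3$ we also construct an exactly reversible update that changes of order $N^{1-4/(k+5)}$ spins.
Whether the lower bound holds in the spin-glass phase remains open.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

A Monte Carlo step for a densely coupled spin system is well suited to parallel hardware when it consists of products with the coupling matrix $J$ and of operations on single sites.
The synchronous heat-bath rule has this form, but its stationary distribution is the wrong one \cite{Little1974,Peretto1984}.
Gaussian auxiliary fields remove the bias \cite{MartensSutskever2010,Zhang2012}.
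Kabashima has studied the resulting synchronous Monte Carlo (SyncMC) dynamics \cite{SyncMC,Kabashima2026}.
For the Sherrington--Kirkpatrick (SK) model \cite{SK1975} he derived its dynamical mean-field theory and related its long-time behaviour to Parisi's solution.

Three features of SyncMC are used in Ref.~\cite{Kabashima2026}: it is exact, its state contains nothing but the spins, and a step costs two matrix--vector products.
Only one of these products is with $J$.
The other generates the correlated noise, and its matrix is obtained beforehand by diagonalising $J$.
It is natural to look for an update that keeps all three features and avoids this preparation.
Such an update could use non-Gaussian noise, nonlinear functions of the local fields or a Metropolis test, and it could violate detailed balance.

We show that, in the paramagnetic phase at zero field, no such update moves a finite fraction of the spins, and we find the order of the number of products that is needed.
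An update receives an equilibrium configuration, accesses $J$ only through products, and must return an equilibrium configuration.
Its error is measured in total variation.

\begin{enumerate}
\item \textbf{Lower bound for every update.}
For temperature $T>1$ and zero field, an update with $k$ products and vanishing error changes at most $O(k^2N(\ln^2N/N)^{1/(4k+2)})$ spins with high probability, up to a global flip (Sec.~\ref{sec:lower}).
A macroscopic move needs $(1/8-o(1))\ln N/\ln\ln N$ products.
\item \textbf{Updates of matching cost.}
For every $T>0$ and every field, $(1/2+o(1))\ln N/\ln\ln N$ products suffice for a macroscopic move with vanishing error.
With an odd number $k\ge3$ of products, an exact update can change of order $N^{1-4/(k+5)}$ spins (Sec.~\ref{sec:upper}).
\end{enumerate}

Thus, for $T>1$ and zero field, a macroscopic equilibrium move costs $\Theta(\ln N/\ln\ln N)$ products, and the best exact update with a fixed number $k\ge3$ of products moves $N^{1-\Theta(1/k)}$ spins.

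The reason for the lower bound can be stated briefly.
The distribution of the output over the eigenvalues of $J$ is described by two polynomials, one for the part inherited from the input and one for the added noise (Sec.~\ref{sec:structure}).
Equilibrium imposes an identity between them on the spectrum $[-2,2]$, with an accuracy of about $N^{-1/2}$.
Because the degrees are small, the identity persists far outside the spectrum.
There, positivity of the noise forces the first polynomial to be nearly constant, and the constant must be $\pm1$.

Some of the ingredients are known.
Adaptive products have been reduced to polynomials before, and sampling a Gaussian distribution from scratch is known to need a number of products logarithmic in the dimension \cite{Chewi2024}.
That bound does not cover a Monte Carlo move, which starts from a perfect sample.
Limits on the step size are known for particular Markov chains \cite{RobertsRosenthal1998,Beskos2013,LeeShenTian2021,Sun2022}.
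The new results are a limit that holds for all updates in this access model and a construction that attains its order.

\section{Updates built from matrix--vector products}
\label{sec:model}

The Boltzmann distribution of the SK model at inverse temperature $\beta=1/T$ and field $H$ is
\begin{equation}
  \pi_J(\bm\sigma)=\frac1{Z_J}\exp\Bigl(\frac\beta2\bm\sigma\tp J\bm\sigma+\beta H\sum_i\sigma_i\Bigr),\qquad\bm\sigma\in\{\pm1\}^N .
\end{equation}
The matrix $J$ is symmetric with zero diagonal, and the $J_{ij}$ with $i<j$ are independent with law $\mathcal N(0,1/N)$.
SyncMC applies the heat-bath rule to all spins in the fields $(J+cI)\bm\sigma+H\bm1+\bm\xi$, where $\bm\xi$ is Gaussian with covariance $(J+cI)/\beta$.

\paragraph*{Definition.}
A \emph{$k$-product update} is a randomised measurable procedure that receives $\bm\sigma$, chooses vectors $\bm v_1,\dots,\bm v_k\in\mathbb R^N$ one after another, receives $J\bm v_j$ after each choice, and returns $\bm\sigma'\in\{\pm1\}^N$.
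Each choice and the output may depend on $N,\beta,H,\bm\sigma$, the random numbers and the earlier answers.
All other computation is free.

Let $\mathcal K_J$ be the transition probability of the update.
Its \emph{error} and its \emph{step} are
\begin{equation}
  \varepsilon=\EE_J\|\pi_J\mathcal K_J-\pi_J\|_{\rm TV},\qquad
  d(\bm\sigma,\bm\sigma')=\frac12\Bigl(1-\frac{|\bm\sigma\cdot\bm\sigma'|}{N}\Bigr).
\end{equation}
The update is \emph{exact} if $\varepsilon=0$.
The step is the fraction of spins in which $\bm\sigma'$ differs from the nearer of $\pm\bm\sigma$, and it obeys the triangle inequality.
The global flip is discounted because it costs nothing at $H=0$.

We write $\PP$ for the joint law of $J$, of $\bm\sigma\sim\pi_J$ and of the random numbers.
The parameters $\beta$ and $H$ are fixed and $N$ is large.
The positive constants $C$ and $\kappa$ depend only on $\beta$ and $H$ and may change from line to line.
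The symbol $\|\cdot\|$ denotes the operator norm and $|\cdot|$ the Euclidean norm.
For a fixed set $S$ of $n$ sites, the submatrix $J_{SS}$ satisfies the standard bound \cite{DavidsonSzarek2001}
\begin{equation}
  \PP\bigl[\|J_{SS}\|>2\sqrt{n/N}+t\bigr]\le2e^{-Nt^2/4},\qquad t>0 .
  \label{eq:norm}
\end{equation}

\section{Polynomial form of the output}
\label{sec:structure}

In this section and the next, $H=0$ and $0<\beta<1$.
We put $\bm s=\bm\sigma/\sqrt N$ and $\bm s'=\bm\sigma'/\sqrt N$.

\subsection{The planted law}

Let $\PP_*$ be the law under which $\bm\sigma$ is uniform and
\begin{equation}
  J=W+\beta\bm s\bm s\tp-\frac\beta NI,
  \label{eq:planted}
\end{equation}
where $W$ is an SK coupling matrix independent of $\bm\sigma$.
Completing the square in the density of $J$ gives $\dd\PP_*/\dd\PP=Z_J/\EE Z_J$.
In particular, $\bm\sigma$ has the conditional law $\pi_J$ under $\PP_*$ as well.

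Aizenman, Lebowitz and Ruelle proved that, for $\beta<1$ and $H=0$, $\ln(Z_J/\EE Z_J)$ converges in distribution to a Gaussian variable \cite{ALR1987}.
For every event $\mathcal E$ and every $\eta>0$,
\begin{equation}
  \PP[\mathcal E]\le\eta^{-1}\PP_*[\mathcal E]+\PP[Z_J<\eta\,\EE Z_J].
  \label{eq:contiguity}
\end{equation}
Hence events whose probability vanishes under $\PP_*$ also have vanishing probability under $\PP$.

\subsection{Each answer is almost a new unit vector}

Given $\bm\sigma$, a product with $J$ carries the same information as a product with $W$.
We may take the queries to be orthonormal, by orthogonalising them and replacing a redundant query with a new direction.
Let $V_j=\operatorname{span}(\bm v_1,\dots,\bm v_j)$, and let $P_j$ be the orthogonal projection onto $V_j^\perp$, with $P_0=I$.
Define
\begin{equation}
  \bm r_j=P_{j-1}W\bm v_j,\qquad
  \mathcal U_j=\operatorname{span}(\bm s,\bm v_1,\dots,\bm v_j,\bm g_1,\dots,\bm g_{j-1}),
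\end{equation}
where $\bm g_j$ is the normalised component of $\bm r_j$ orthogonal to $\mathcal U_j$.
If that component vanishes, $\bm g_j$ is any unit vector orthogonal to $\mathcal U_j$.

\paragraph*{Lemma 1.}
For any adaptive choice of the queries and any $j\le N/4$,
\begin{equation}
  \EE_*|\bm r_j-\bm g_j|\le Cj^{3/2}\sqrt{\ln N/N}.
  \label{eq:fresh}
\end{equation}

For a rotationally invariant Gaussian matrix this follows from the usual conditioning argument \cite{Bolthausen2014,Simchowitz2018}.
The zero diagonal of $W$ breaks the invariance, and the queries may be concentrated on a few sites.
The proof in Appendix~\ref{app:fresh} covers this case.

\subsection{Two polynomials}

Let $\rho$ be the semicircle law on $[-2,2]$.
Its orthonormal polynomials are given by $U_{-1}=0$, $U_0=1$ and $U_{m+1}=\lambda U_m-U_{m-1}$.
Put
\begin{equation}
  w(\lambda)=1+\beta^2-\beta\lambda=\beta(\lambda_*-\lambda),\qquad
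  \lambda_*=\beta+\beta^{-1}>2,\qquad
  \dd\mu=\dd\rho/w .
\end{equation}
Since $1/w=\sum_m\beta^mU_m$ on $[-2,2]$, the measure $\mu$ is a probability measure with $\int U_m\,\dd\mu=\beta^m$.

\paragraph*{Proposition.}
Let $1\le k\le\ln N$.
For every $k$-product update there are real polynomials $p$ and $Q$, determined by $J$, $\bm\sigma$ and the random numbers, with the following properties.
Their degrees are at most $k$ and $2k$, respectively; $Q(\lambda)\ge0$ for all real $\lambda$; and $\bm s\cdot\bm s'=\int p\,\dd\mu$.
Moreover,
\begin{equation}
  \Delta_1=\max_{0\le m\le2k+1}\Bigl|\bm s'{}\tp w(J)U_m(J)\bm s'-\int U_m\,(p^2+wQ)\,\dd\rho\Bigr|
\end{equation}
satisfies
\begin{equation}
  \EE_*\min(1,\Delta_1)\le C^k\sqrt{\ln N/N}.
  \label{eq:Delta1}
\end{equation}
For the update that returns its input, $p=1$ and $Q=0$.

\paragraph*{Proof.}
We first replace $J$ on the span of the queries by the linear map
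\begin{equation}
  \hat J\bm v_j=\beta(\bm s\cdot\bm v_j)\bm s+\bm g_j+\sum_{i<j}(\bm g_i\cdot\bm v_j)\bm v_i .
  \label{eq:Jhat}
\end{equation}
Its restriction to $V_j$ is known after $j$ answers.
For the analysis only, we continue to make queries after the update has ended.
We choose $\bm v_{k+1+l}$ so that $\hat J^l\bm s'\in V_{k+1+l}$, for $l=0,\dots,2k+1$.
The total number of queries is then $K=3k+2$.

The symmetry of $W$ gives $W\bm v_j=\bm r_j+\sum_{i<j}(\bm r_i\cdot\bm v_j)\bm v_i$.
Comparing with Eqs.~\eqref{eq:planted} and \eqref{eq:Jhat}, we obtain
\begin{equation}
  |(J-\hat J)\bm v|\le\Delta_0|\bm v|\quad(\bm v\in V_K),\qquad
  \Delta_0=\sqrt K\Bigl(\frac1N+\sum_{j\le K}|\bm r_j-\bm g_j|\Bigr).
  \label{eq:Delta0}
\end{equation}
By Lemma 1, $\EE_*\Delta_0\le CK^3\sqrt{\ln N/N}$.

Next we extend $\hat J$ to a self-adjoint operator on $\mathcal H=\mathbb R^N\oplus\ell^2$.
The $\bm g_j$ are orthonormal.
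There is therefore an isometry $L$ of $\mathcal H$ with $L\bm v_j=\bm g_j$ that maps the orthogonal complement of $V_K$ into $\ell^2$.
For $\bm y\in\mathbb R^N$ we have $L\tp\bm y=\sum_j(\bm g_j\cdot\bm y)\bm v_j$.
Since $\bm g_j\perp\mathcal U_j$, it follows that $L\tp\bm s=0$ and $L\tp V_j\subset V_{j-1}$.
Thus
\begin{equation}
  \hat J=L+L\tp+\beta\bm s\bm s\tp
\end{equation}
agrees with Eq.~\eqref{eq:Jhat} on $V_K$, and $\|\hat J\|\le3$.

Because $\bm s'\in V_{k+1}$, we have $(L\tp)^{k+1}\bm s'=0$.
A telescoping sum gives
\begin{equation}
  \bm s'=\sum_{m=0}^kL^m\bm\xi_m,\qquad
  \bm\xi_m=(I-LL\tp)(L\tp)^m\bm s'\in\ker L\tp .
\end{equation}
Write $\bm\xi_m=c_m\bm s+\bm\eta_m$ with $\bm\eta_m\perp\bm s$; then $\bm\eta_m\in\ker L\tp$ as well.
For $\bm\xi,\bm\xi'\in\ker L\tp$ we have $L^m\bm\xi\cdot L^{m'}\bm\xi'=\delta_{mm'}\,\bm\xi\cdot\bm\xi'$.
The recursion for $U_m$ therefore gives, for $\bm\eta\in\ker L\tp$ orthogonal to $\bm s$,
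\begin{equation}
  L^m\bm\eta=U_m(\hat J)\bm\eta,\qquad
  L^m\bm s=(U_m-\beta U_{m-1})(\hat J)\,\bm s .
\end{equation}
The second relation implies $\bm s\cdot U_m(\hat J)\bm s=\beta^m$.
Hence, for every polynomial $f$ and any two such vectors $\bm\eta,\bm\eta'$,
\begin{equation}
  \bm s\cdot f(\hat J)\bm s=\int f\,\dd\mu,\qquad
  \bm s\cdot f(\hat J)\bm\eta=0,\qquad
  \bm\eta\cdot f(\hat J)\bm\eta'=\bm\eta\cdot\bm\eta'\int f\,\dd\rho .
\end{equation}

Now define
\begin{equation}
  p=\sum_{m=0}^kc_m(U_m-\beta U_{m-1}),\qquad
  Q(\lambda)=\Bigl|\sum_{m=0}^kU_m(\lambda)\bm\eta_m\Bigr|^2 .
\end{equation}
Then $\bm s'=p(\hat J)\bm s+\sum_mU_m(\hat J)\bm\eta_m$, so that $\bm s\cdot\bm s'=\int p\,\dd\mu$ and
\begin{equation}
  \bm s'\cdot w(\hat J)U_m(\hat J)\bm s'=\int U_m\,(p^2+wQ)\,\dd\rho .
\end{equation}
If $\bm s'=\bm s$, only $\bm\xi_0=\bm s$ is nonzero, which gives $p=1$ and $Q=0$.

It remains to return from $\hat J$ to $J$.
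By Eqs.~\eqref{eq:norm} and \eqref{eq:planted}, $\|J\|\le4$ except with $\PP_*$-probability $e^{-\kappa N}$.
On this event, for $l\le2k+2$, Eq.~\eqref{eq:Delta0} gives
\begin{equation}
  |J^l\bm s'-\hat J^l\bm s'|\le\sum_{i<l}\bigl|J^{l-1-i}(J-\hat J)\hat J^i\bm s'\bigr|\le l\,4^{l-1}\Delta_0 .
\end{equation}
The absolute values of the coefficients of $wU_m$ sum to at most $3\cdot2^m$.
Therefore $\Delta_1\le C^k\Delta_0$ on this event, and Eq.~\eqref{eq:Delta1} follows. $\square$

\section{Lower bound on the number of products}
\label{sec:lower}

The next lemma is deterministic.
It uses Markov's inequality for polynomials \cite{BorweinErdelyi1995}: if $p$ has degree at most $k$ and $|p|\le M$ on an interval of length $\ell$, then $|p'|\le2k^2M/\ell$ on that interval.

\paragraph*{Lemma 2.}
Let $k\ge1$, and let $p$ and $Q$ be real polynomials of degrees at most $k$ and $2k$, with $Q\ge0$ on $\mathbb R$.
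Put $F=p^2+wQ-1$, and suppose that $|\int U_mF\,\dd\rho|\le\Delta$ for $0\le m\le2k+1$.
Then
\begin{equation}
  1-\Bigl|\int p\,\dd\mu\Bigr|\le4(\lambda_*+2)\,k^2\,(2\Delta)^{1/(2k+1)} .
  \label{eq:rigid}
\end{equation}

\paragraph*{Proof.}
We may assume $\Delta>0$.
Put $\theta=(2\Delta)^{1/(2k+1)}$.
The claim is trivial unless $(\lambda_*+1)\theta\le1$, so we assume this too.
The recursion gives $|U_m(\lambda)|\le(|\lambda|+1)^m$.
Expanding $F$, which has degree at most $2k+1$, in the $U_m$, we find
\begin{equation}
  |F(\lambda)|\le[(r+1)\theta]^{2k+1}\qquad\text{for }|\lambda|\le r,\quad r\ge1 .
  \label{eq:extrapolate}
\end{equation}

Take $R=1/\theta-1\ge\lambda_*$.
On $[-R,\lambda_*]$ we have $|F|\le1$ and $wQ\ge0$, and hence $p^2\le2$.
This interval is longer than $1/\theta$, so Markov's inequality gives $|p'|\le2\sqrt2\,k^2\theta$ on it.
As $\mu$ is supported on $[-2,2]$,
\begin{equation}
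  \Bigl|\int p\,\dd\mu-p(\lambda_*)\Bigr|\le2\sqrt2\,(\lambda_*+2)k^2\theta .
\end{equation}
Finally, $w(\lambda_*)=0$, so $F(\lambda_*)=p(\lambda_*)^2-1$.
Equation~\eqref{eq:extrapolate} with $r=\lambda_*$ yields $|p(\lambda_*)|\ge1-(\lambda_*+1)\theta$.
Adding the two errors proves Eq.~\eqref{eq:rigid}. $\square$

\paragraph*{Theorem 1.}
Let $H=0$ and $0<\beta<1$.
For every $k\ge1$ and every $k$-product update with error $\varepsilon$,
\begin{equation}
  \PP\biggl[d(\bm\sigma,\bm\sigma')>Ck^2\Bigl(\frac{\ln^2N}{N}\Bigr)^{1/(4k+2)}\biggr]\le\varepsilon+o(1),
  \label{eq:main}
\end{equation}
where $o(1)$ is uniform in $k$ and in the update.

\paragraph*{Proof.}
For $k>\ln N$ the threshold exceeds $1$, so let $k\le\ln N$.
Define the test statistic
\begin{equation}
  \Delta_2(J,\bm\sigma)=\max_{0\le m\le2k+1}\bigl|\bm s\tp w(J)U_m(J)\bm s-\delta_{m0}\bigr| .
\end{equation}
The Proposition, applied to the update that returns its input, shows that $\Delta_2(J,\bm\sigma)$ also obeys Eq.~\eqref{eq:Delta1}.

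The polynomials of the given update satisfy the hypothesis of Lemma 2 with $\Delta=\Delta_1+\Delta_2(J,\bm\sigma')$.
Since $\bm s\cdot\bm s'=\int p\,\dd\mu$ and $d\le1$, we obtain the pointwise bound
\begin{equation}
  d(\bm\sigma,\bm\sigma')\le Ck^2\min\bigl\{1,\Delta_1+\Delta_2(J,\bm\sigma')\bigr\}^{1/(2k+1)} .
  \label{eq:pointwise}
\end{equation}

Let $\zeta=C^k\ln N/\sqrt N$, with the constant of Eq.~\eqref{eq:Delta1}.
If $\zeta\ge1$, Eq.~\eqref{eq:main} is trivial for a large enough constant.
Otherwise each of $\Delta_1$ and $\Delta_2(J,\bm\sigma)$ exceeds $\zeta$ with $\PP_*$-probability at most $(\ln N)^{-1/2}$.
By Eq.~\eqref{eq:contiguity}, these events have $\PP$-probability $o(1)$.
Under $\PP$, the laws of $(J,\bm\sigma')$ and $(J,\bm\sigma)$ are at distance $\varepsilon$ in total variation.
Thus $\Delta_1+\Delta_2(J,\bm\sigma')\le2\zeta$ with probability at least $1-\varepsilon-o(1)$, and Eq.~\eqref{eq:pointwise} gives the result. $\square$

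\paragraph*{Corollary.}
Let $H=0$ and $0<\beta<1$.
\begin{itemize}
\item[(i)] If $\varepsilon\to0$ and $k\le(1/8-\eta)\ln N/\ln\ln N$ for a fixed $\eta>0$, then $d(\bm\sigma,\bm\sigma')\to0$ in probability.
\item[(ii)] Let $k$ be fixed, and let $\bm\sigma(t)$ be generated from $\bm\sigma(0)\sim\pi_J$ by iterating an exact $k$-product update.
If $t=o((N/\ln N)^{1/(4k+2)})$, then $d(\bm\sigma(0),\bm\sigma(t))\to0$ in probability.
\end{itemize}

\paragraph*{Proof.}
In case (i), $k^2\le\ln^2N$, while $(\ln^2N/N)^{1/(4k+2)}\le(\ln N)^{-2-\eta}$ for large $N$.
In case (ii), exactness implies that $(J,\bm\sigma(t))$ has the planted law at every $t$ under $\PP_*$.
Equations~\eqref{eq:Delta1} and \eqref{eq:pointwise} and Jensen's inequality bound the mean of each step by $Ck^2(\ln N/N)^{1/(4k+2)}$.
The triangle inequality and Eq.~\eqref{eq:contiguity} complete the proof. $\square$

In this phase, therefore, every exact dynamics of the spins alone with a bounded number of products per step is frozen, up to global flips, in the limit $N\to\infty$ at fixed times.
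This is the limit in which dynamical mean-field theory is formulated.

\section{Updates that attain the bound}
\label{sec:upper}

From here on $\beta>0$ and $H$ are arbitrary.

\subsection{A coupling that cancels the interaction}

Introduce two vectors $\bm a,\bm b\in\mathbb R^N$ and the function
\begin{equation}
  \Phi(\bm\sigma,\bm a,\bm b)=\frac12\bm\sigma\tp J\bm\sigma+H\sum_i\sigma_i-\frac12\bm a\tp J\bm b .
\end{equation}
It is linear in $\bm a$ and linear in $\bm b$.
It is also linear under a common shift of all three vectors, because the quadratic terms cancel:
\begin{equation}
  \Phi(\bm\sigma+\bm u,\bm a+\bm u,\bm b+\bm u)-\Phi(\bm\sigma,\bm a,\bm b)=\bm u\cdot\bm f,\qquad
  \bm f=J\Bigl(\bm\sigma-\frac{\bm a+\bm b}2\Bigr)+H\bm1 .
  \label{eq:shift}
\end{equation}
The shift leaves $\bm f$ unchanged.
Under the weight $e^{\beta\Phi}$ times any product measure, the sites are therefore conditionally independent in each of these three directions.

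We take the auxiliary vectors to be sparse.
Let $\phi=\mathcal N(0,\tau)$ with $\tau=1/(3\beta)$, and use the same letter for its density.
For a small $\alpha>0$, define
\begin{equation}
  \gamma_J(\dd\bm a,\dd\bm b)\propto e^{-\beta\bm a\tp J\bm b/2}\prod_i\nu(\dd a_i,\dd b_i),\qquad
  \nu=\delta_0\otimes\delta_0+\alpha\,\phi\otimes\delta_0+\alpha\,\phi\otimes\phi .
  \label{eq:gamma}
\end{equation}
A site has \emph{type} 0, 1 or 2 according to the term of $\nu$ from which it is drawn.
We use three moves, each performed at all sites at once with independent random numbers.
\begin{itemize}
\item[(a)] A site of type 0 proposes $a_i\sim\phi$ with probability $\alpha$, and a site of type 1 proposes $a_i=0$.
A change $\Delta a_i$ is accepted with probability $\min\{1,e^{-\beta\Delta a_i(J\bm b)_i/2}\}$.
\item[(b)] A site of type 1 proposes $b_i\sim\phi$, and a site of type 2 proposes $b_i=0$.
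A change $\Delta b_i$ is accepted with probability $\min\{1,e^{-\beta\Delta b_i(J\bm a)_i/2}\}$.
\item[(f)] A site of type 2 proposes to add $u_i=-2\sigma_i$ to each of $\sigma_i,a_i,b_i$.
The flip is accepted with probability
$\min\{1,e^{\beta u_if_i}\phi(a_i+u_i)\phi(b_i+u_i)/[\phi(a_i)\phi(b_i)]\}$.
\end{itemize}
The proposals in (a) and (b) are reversible with respect to $\nu$.
Each move is thus a product of Metropolis kernels for conditionally independent sites.
It costs one product with $J$ and is reversible with respect to $\pi_J\otimes\gamma_J$.
A \emph{cycle} is the sequence (a), (b), (f), (b), (a).

\subsection{A macroscopic move}

A small $\alpha$ makes the auxiliary vectors weakly coupled, so that they are cheap to prepare.
The price is that about $1/\alpha$ cycles are needed to move the spins.
We balance the two costs by choosing
\begin{equation}
  \alpha=(\ln\ln N)^2/\ln N .
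  \label{eq:alpha}
\end{equation}
Let $\mathcal G$ be the event that $\|J\|\le3$ and that $\|J_{SS}\|^2\le C\alpha\ln(1/\alpha)$ for all sets $S$ with $|S|\le10\alpha N$.
Equation~\eqref{eq:norm} and a union bound give $\PP[\mathcal G]\to1$ for a suitable $C$.
Let $n$ be the number of sites whose type is not 0.
The following lemma is proved in Appendix~\ref{app:prepare}.

\paragraph*{Lemma 3.}
For $J\in\mathcal G$, the measure $\gamma_J$ is normalisable, and under it
\begin{equation}
  \Pr[n>8\alpha N]\le e^{-\alpha N/2},\qquad
  \EE\,n\le8\alpha N,\qquad
  \EE(|\bm a|^2+|\bm b|^2)\le C\alpha N .
  \label{eq:sparse}
\end{equation}
With $(1/2+o(1))\ln N/\ln\ln N$ products one can draw $(\bm a,\bm b)$ from a law $\tilde\gamma_J$ such that $\EE_J[1_{\mathcal G}\|\tilde\gamma_J-\gamma_J\|_{\rm TV}]\to0$.

\paragraph*{Theorem 2.}
For every $\beta>0$ and $H$ there are $k$-product updates with
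\begin{equation}
  k=\Bigl(\frac12+o(1)\Bigr)\frac{\ln N}{\ln\ln N},\qquad
  \varepsilon\to0,\qquad
  \PP[d(\bm\sigma,\bm\sigma')\ge\kappa]\ge\kappa .
\end{equation}

\paragraph*{Proof.}
Draw $(\bm a,\bm b)$ from $\tilde\gamma_J$, run $t=\lfloor1/(8\alpha)\rfloor$ cycles, and return the spins.
The cycles cost $5t=o(\ln N/\ln\ln N)$ products.
By Lemma 3 we may assume, at the price of $o(1)$ in total variation, that $J\in\mathcal G$ and that the initial law is $\pi_J\otimes\gamma_J$.
The process is then stationary, which proves $\varepsilon\to0$.

Say that a site \emph{succeeds} in a cycle if it passes through the types $0,1,2,2,1,0$ and its spin is flipped.
We first show that the mean number of successes per cycle is at least $\kappa\alpha N$.

There is a constant $\eta>0$ that bounds the five acceptance probabilities from below whenever $|a_i|,|b_i|\le3$, $|(J\bm a)_i|,|(J\bm b)_i|\le1$ and, for move (f), $|(J\bm\sigma)_i|\le6$.
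Draw all random numbers of the cycle in advance.
Call a site \emph{promising} if it meets all of the following conditions:
it starts in type 0 with $|(J\bm\sigma)_i|\le6$;
it makes a proposal in the first move;
the values drawn for $a_i$ and $b_i$ lie in $[-1,1]$;
and the five uniform variables that decide acceptance are at most $\eta$.
Since $|J\bm\sigma|^2\le9N$, at least $3N/4$ sites have $|(J\bm\sigma)_i|\le6$.
By Eq.~\eqref{eq:sparse}, the mean number of promising sites is at least $\kappa\alpha N$.

The spins do not change before move (f).
A promising site therefore succeeds unless $|(J\bm a)_i|>1$ or $|(J\bm b)_i|>1$ just before one of the five moves.
Let $S$ consist of the sites that start with a nonzero type or make a proposal in the first move.
It contains the promising sites, and it contains the supports of $\bm a$ and $\bm b$ before each move.
Except with probability $e^{-\kappa\alpha N}$, we have $|S|\le10\alpha N$.
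In that case the number of sites of $S$ with a large auxiliary field before a given move is at most $\|J_{SS}\|^2(|\bm a|^2+|\bm b|^2)$.
By stationarity and Eq.~\eqref{eq:sparse}, the mean number of promising sites that fail is at most $C\alpha^2\ln(1/\alpha)N+Ne^{-\kappa\alpha N}=o(\alpha N)$.
This proves the bound on the number of successes.

Next we show that the successes accumulate.
A site leaves type 0 only in move (a), and it does so with probability at most $\alpha$, whatever the state.
The same holds backwards in time, because each move is reversible and the cycle is a palindrome.
Given that site $i$ succeeds in a particular cycle, it therefore stays in type 0 throughout all the other cycles with probability at least $1-2\alpha t\ge3/4$.
These events are disjoint for different cycles, and each implies $\sigma_i'\ne\sigma_i$.
The mean fraction of changed spins is thus at least $\frac34\kappa\alpha t$, which is bounded below.

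Finally, a changed site must start with a nonzero type or make a proposal from type 0.
The number of such sites is at most $n$ plus a binomial variable with parameters $N$ and $1/4$, so it is less than $N/2$ with probability $1-o(1)$.
On that event $d$ equals the fraction of changed spins.
Hence $\EE d\ge\kappa$, and the claim follows because $d\le1$. $\square$

\subsection{Exact updates}

If the support of the auxiliary vectors is kept fixed, the error of their preparation can be removed by a Metropolis test.

\paragraph*{Theorem 3.}
For every $\beta>0$, every $H$ and every odd $k\ge3$, there is a $k$-product update that is reversible with respect to $\pi_J$ for every $J$ and satisfies
\begin{equation}
  \PP\bigl[d(\bm\sigma,\bm\sigma')\ge\kappa N^{-4/(k+5)}\bigr]\ge\kappa
\end{equation}
for large $N$, uniformly in $k$.

\paragraph*{Proof.}
Write $k=2m+1$, and now take $\alpha=\min\{1/2,N^{-2/(m+3)}\}$.
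Choose a uniformly random set $S$ of $n=\lfloor\alpha N\rfloor$ sites, and put $G=-J_{SS}/6$.
Draw vectors supported on $S$ according to
\begin{equation}
  \bm x_0\sim\mathcal N(0,\tau I),\qquad
  \bm x_l\sim\mathcal N(G\bm x_{l-1},\tau I)\quad(l=1,\dots,m),
\end{equation}
and set $(\bm a,\bm b)=(\bm x_{m-1},\bm x_m)$.
Apply move (f) at the sites of $S$, and let $\bm u$ be the resulting shift.
Return $\bm\sigma+\bm u$ with probability
\begin{equation}
  \min\Bigl\{1,\exp\Bigl[-\frac{|G\bm x_0+G^m\bm u|^2-|G\bm x_0|^2}{2\tau}\Bigr]\Bigr\},
  \label{eq:accept}
\end{equation}
and otherwise return $\bm\sigma$.
This uses $m+1+m$ products.

To check reversibility, put $\bm y_l=\bm x_{l-1}-G\bm x_l$ for $1\le l<m$.
The change of variables from $(\bm x_0,\dots,\bm x_m)$ to $(\bm a,\bm b,\bm y_1,\dots,\bm y_{m-1})$ has unit Jacobian, and expanding the squares gives
\begin{equation}
  |\bm x_0|^2+\sum_{l=1}^m|\bm x_l-G\bm x_{l-1}|^2
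  =|\bm a|^2+|\bm b|^2-2\bm a\tp G\bm b+\sum_{l=1}^{m-1}|\bm y_l|^2+|G\bm x_0|^2 .
\end{equation}
Since $\bm a\tp G\bm b/\tau=-\beta\bm a\tp J\bm b/2$, the joint density is proportional to
\begin{equation}
  e^{\beta\Phi}\prod_{i\in S}\phi(a_i)\phi(b_i)\prod_le^{-|\bm y_l|^2/2\tau}\times e^{-|G\bm x_0|^2/2\tau}.
\end{equation}
Move (f), with the $\bm y_l$ held fixed, satisfies detailed balance for this density without its last factor.
It changes $\bm x_0$ by $G^{m-1}\bm u$, so Eq.~\eqref{eq:accept} is the Metropolis correction for that factor.
The auxiliary variables are drawn independently of $\bm\sigma$.
Integrating them out therefore leaves a kernel that is reversible with respect to $\pi_J$.

We have $n\ge\lfloor\sqrt N\rfloor$.
With probability $1-o(1)$, therefore, $\|J\|\le3$, $\|G\|\le\sqrt\alpha/2$ and $|\bm x_0|^2\le2\tau n$.
On this event, since $|\bm u|^2\le4n$, the exponent in Eq.~\eqref{eq:accept} is bounded in absolute value by $Cn\|G\|^{m+1}\le CN\alpha^{(m+3)/2}\le C$.

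The set $S$ is independent of $(J,\bm\sigma)$, and the covariances of $\bm a$ and $\bm b$ are at most $\frac43\tau I$ when $\|G\|\le1/2$.
Restricted to the same event, the mean of $\sum_{i\in S}(f_i^2+a_i^2+b_i^2)$ is thus at most $Cn$.
With probability at least $1/2$, the event holds and half of the sites of $S$ have $f_i^2+a_i^2+b_i^2\le C$.
Each of these sites is flipped in move (f) with probability at least $\kappa$.
As $n\le N/2$, we obtain $\EE d\ge\kappa\alpha$.
The claim follows from $d\le\alpha$ and $\alpha\ge\frac12N^{-4/(k+5)}$. $\square$

\section{Discussion}
\label{sec:discussion}

For the SK model at $T>1$ and $H=0$, the square root used by SyncMC cannot be replaced by a bounded number of products with $J$, even if the whole update is redesigned.
Any replacement that keeps only the spins and makes macroscopic steps with vanishing error needs of order $\ln N/\ln\ln N$ products per step, and this many are enough.

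\paragraph*{Relation to earlier work.}
The closest result is that of Chewi \textit{et al.}\ \cite{Chewi2024}, who reduced adaptive algorithms for rotationally invariant matrices to block Krylov methods and derived lower bounds for Gaussian sampling; see also Ref.~\cite{ZhouSuzuki2026}.
Our Proposition is a reduction of the same kind, with a planted input and a matrix of zero diagonal.
It uses the representation of the semicircle law by an isometry and its adjoint, which is standard in free probability \cite{VDN1992}.
The appeal to Markov's inequality in Lemma 2 is the one that limits the stability interval of an explicit $k$-stage Runge--Kutta method to $2k^2$ \cite{HairerWanner1996}.
Here stability is not assumed; it is deduced from equilibrium on the spectrum.

Steps that shrink as a power of the dimension are familiar for Langevin, Hamiltonian and locally balanced proposals \cite{RobertsRosenthal1998,Beskos2013,LeeShenTian2021,Sun2022}.
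Theorem 1 shows that, for the present model, no choice of proposal or acceptance rule with a fixed number of products avoids this.
The cancellation in Eq.~\eqref{eq:shift} is a form of the Hubbard--Stratonovich transformation on which SyncMC rests \cite{MartensSutskever2010,Zhang2012,SyncMC}.
Two coupled copies of a Gaussian vector have been used for parallel sampling in Ref.~\cite{Barbos2017}, and random blocks with weak internal couplings in Ref.~\cite{Lee2024}.
The order $\ln N/\ln\ln N$ comes from letting a sparse support move, so that one preparation serves a finite fraction of the sites.

\paragraph*{Limitations.}
The lower bound is proved only for Gaussian couplings with $T>1$ and $H=0$, because it relies on Eq.~\eqref{eq:contiguity} and on Gaussian conditioning.
Some restriction on the couplings is necessary.
In the random orthogonal model $J^2=I$, and SyncMC itself needs only one product with $J$ \cite{SyncMC}.

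The bound counts products and does not measure arithmetic or parallel time.
A sequential sweep reads the rows of $J$ separately, which counts as $N$ products here, although its arithmetic cost is that of one.
Nor does the bound apply step by step to a chain that stores auxiliary vectors, since such a chain can pay for their preparation once.

The constants $1/8$ and $1/2$ do not match, and neither do the exponents $1/(4k+2)$ and $4/(k+5)$.
For a macroscopic move with strictly zero error, Theorem 3 gives $O(\ln N)$ products, which is larger than the lower bound by a factor $\ln\ln N$.

\paragraph*{Outlook.}
The main open case is the spin-glass phase.
There the law of $J$ given $\bm\sigma$ is not described by Eq.~\eqref{eq:planted}, and the answers to the queries carry information about the pure state that contains $\bm\sigma$.
Theorem 2 shows that a macroscopic move remains possible at the same cost, but we do not know whether this information permits a cheaper one.

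\appendix

\section{Adaptive products with a matrix of zero diagonal}
\label{app:fresh}

We prove Lemma 1.
Condition on $\bm\sigma$ and on the random numbers, and let $\mathcal F_j$ be generated by the first $j$ answers.
Let $M=W+D$, where $D$ is an independent diagonal matrix with independent $\mathcal N(0,2/N)$ entries.
In the space of symmetric matrices with inner product $\langle X,Y\rangle=\tr XY$ and norm $\|\cdot\|_{\rm F}$, the matrix $M$ is Gaussian with covariance $2/N$ times the identity.

\paragraph*{What the answers reveal.}
Let $\mathcal P_j$ be the orthogonal projection $X\mapsto P_jXP_j$, and let $\mathcal D$ be the orthogonal projection onto diagonal matrices.
The kernel $\mathcal T_j$ of $\mathcal P_j$ is spanned by the matrices $\bm v\bm y\tp+\bm y\bm v\tp$ with $\bm v\in V_j$ and $\bm y\in\mathbb R^N$.
The first $j$ answers specify exactly the numbers $\langle W,X\rangle=\langle M,(1-\mathcal D)X\rangle$ for $X\in\mathcal T_j$.
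In other words, they specify $\Pi_jM$, where $\Pi_j$ is the orthogonal projection onto $(1-\mathcal D)\mathcal T_j$.

The projections $\Pi_j$ increase with $j$, and $\Pi_j$ and $\mathcal P_j$ are $\mathcal F_{j-1}$-measurable.
Orthogonal components of an isotropic Gaussian vector are independent.
By induction, therefore, $(1-\Pi_j)M$ is conditionally a centred Gaussian with covariance $(2/N)(1-\Pi_j)$ given $\mathcal F_j$.
If $M'$ is an independent copy of $M$, then
\begin{equation}
  M^{(j)}=(1-\Pi_j)M+\Pi_jM'
\end{equation}
has the law of $M$ and is independent of $\mathcal F_j$.

\paragraph*{Leakage into the unexplored block.}
We claim that
\begin{equation}
  \tr(\Pi_j\mathcal P_j)\le2j .
  \label{eq:trace}
\end{equation}
Choose an orthonormal basis $X_l$ of $\mathcal T_j$ with $\langle X_l,\mathcal DX_{l'}\rangle=d_l\delta_{ll'}$.
The matrices $Y_l=(1-\mathcal D)X_l/\sqrt{1-d_l}$, for $d_l<1$, form an orthonormal basis of the range of $\Pi_j$.
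They satisfy $\langle Y_l,X_l\rangle^2=1-d_l$, so that $\|\mathcal P_jY_l\|_{\rm F}^2\le d_l$.
Equation~\eqref{eq:trace} now follows from
\begin{equation}
  \sum_ld_l=\tr[(1-\mathcal P_j)\mathcal D]=\sum_i\bigl[1-(P_j)_{ii}^2\bigr]\le2\sum_i\bigl[1-(P_j)_{ii}\bigr]=2j .
\end{equation}

For $l\le j$ we have $\|\mathcal P_jX\|_{\rm F}\le\|\mathcal P_lX\|_{\rm F}$.
Conditioning on $\mathcal F_{l-1}$ and using Eq.~\eqref{eq:trace} gives $\EE_*\|\mathcal P_j(\Pi_l-\Pi_{l-1})M\|_{\rm F}^2\le4l/N$.
Similarly, $\EE_*\|\mathcal P_j\Pi_jM'\|_{\rm F}^2\le4j/N$.
Summing the norms,
\begin{equation}
  \EE_*\|P_j(M-M^{(j)})P_j\|_{\rm F}\le(j+1)\sqrt{4j/N}.
  \label{eq:leak}
\end{equation}

\paragraph*{The next answer.}
Given $\mathcal F_{j-1}$, the vector $\bm z=M^{(j-1)}\bm v_j$ has law $\mathcal N(0,(I+\bm v_j\bm v_j\tp)/N)$.
The space $\mathcal U_j$ is $\mathcal F_{j-1}$-measurable, contains $V_{j-1}$, and has dimension at most $2j$.
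Writing $P_{\mathcal U}$ for the projection onto it, we have $\EE_*|P_{\mathcal U}\bm z|^2\le4j/N$ and $\EE_*\bigl||\bm z|-1\bigr|\le C/\sqrt N$.
Since $\bm v_j=P_{j-1}\bm v_j$,
\begin{equation}
  |\bm r_j-\bm z|\le\|D\|+\|P_{j-1}(M-M^{(j-1)})P_{j-1}\|_{\rm F}+|P_{\mathcal U}\bm z| .
\end{equation}
The definition of $\bm g_j$ gives
\begin{equation}
  |\bm r_j-\bm g_j|\le2|P_{\mathcal U}\bm r_j|+\bigl||\bm r_j|-1\bigr|
  \le3|\bm r_j-\bm z|+2|P_{\mathcal U}\bm z|+\bigl||\bm z|-1\bigr| .
\end{equation}
Together with Eq.~\eqref{eq:leak} and $\EE\|D\|\le C\sqrt{\ln N/N}$, this proves Eq.~\eqref{eq:fresh}. $\square$

\section{Preparation of the auxiliary vectors}
\label{app:prepare}

We prove Lemma 3, with $\alpha$ given by Eq.~\eqref{eq:alpha}.

\paragraph*{Weights of the types.}
Let $\bm\ell\in\{0,1,2\}^N$ be the list of types.
Let $S_a\supset S_b$ be the supports of $\bm a$ and $\bm b$, so that $n=|S_a|$, and put $G=-J_{S_aS_b}/6$.
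For $J\in\mathcal G$ we have $\|G\|\le1/2$.
Given $\bm\ell$, the pair $(\bm a,\bm b)$ is then a centred Gaussian with covariance at most $2\tau I$ and conditional laws
\begin{equation}
  \bm a\mid\bm b\sim\mathcal N(G\bm b,\tau I),\qquad
  \bm b\mid\bm a\sim\mathcal N(G\tp\bm a,\tau I).
  \label{eq:conditionals}
\end{equation}
Integrating over it gives
\begin{equation}
  \gamma_J(\bm\ell)\propto\alpha^ne^{\Lambda_J(\bm\ell)},\qquad
  \Lambda_J(\bm\ell)=\sum_j\psi(\chi_j),\qquad
  \psi(\chi)=-\frac12\ln\Bigl[1-\frac{\min(\chi,3)^2}{36}\Bigr],
\end{equation}
where the $\chi_j$ are the singular values of $J_{S_aS_b}$.
The truncation at $3$ has no effect on $\mathcal G$, and it defines $\Lambda_J$ for all $J$.

We have $1\le e^{\Lambda_J}\le(4/3)^{n/2}$, and the total weight is at least $1$.
Hence
\begin{equation}
  \EE\,2^n\le\bigl(1+4\sqrt{4/3}\,\alpha\bigr)^N\le e^{5\alpha N}.
  \label{eq:mgf}
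\end{equation}
This bound and the bound on the covariance imply Eq.~\eqref{eq:sparse}.

\paragraph*{Drawing the types.}
Define $\bar\gamma(\bm\ell)\propto\alpha^n\EE_Je^{\Lambda_J(\bm\ell)}$.
This law does not depend on $J$, so drawing from it needs no product.
It also obeys Eq.~\eqref{eq:mgf}.

The function $\psi$ is $1/9$-Lipschitz.
The ordered singular values of a matrix are $1$-Lipschitz from the Frobenius norm to the Euclidean norm \cite{Mirsky1960}.
Therefore $\Lambda_J(\bm\ell)$ is a $\sqrt{n/N}$-Lipschitz function of the standard Gaussian variables $\sqrt NJ_{ij}$, $i<j$.
For an $A$-Lipschitz function $f$ of such variables, $\EE e^{t(f-\EE f)}\le e^{t^2A^2/2}$ \cite{BLM2013}.
With $t=2$ and Jensen's inequality, the ratio $X(\bm\ell)=e^{\Lambda_J}/\EE_Je^{\Lambda_J}$ satisfies
\begin{equation}
  \EE_J(X-1)^2\le e^{2n/N}-1\le7n/N .
\end{equation}
On $\mathcal G$, the law of the types under $\gamma_J$ is proportional to $\bar\gamma X$.
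Its distance from $\bar\gamma$ in total variation is at most $\sum_{\bm\ell}\bar\gamma(\bm\ell)|X(\bm\ell)-1|$.
The mean of this sum over $J$ is at most $\sqrt{56\alpha}$, which tends to zero.

\paragraph*{Drawing the values.}
Given $\bm\ell\sim\bar\gamma$, draw $\bm x_0\sim\mathcal N(0,\tau I)$ on $S_a$, and generate $\bm x_1,\dots,\bm x_m$ by alternating the two rules in Eq.~\eqref{eq:conditionals}.
This takes $m$ products.
The last two vectors serve as $\bm a$ and $\bm b$, in the order fixed by their supports.

Let $B$ be $GG\tp$ or $G\tp G$, whichever acts on $\bm x_{m-1}$.
The covariance of $\bm x_{m-1}$ is
\begin{equation}
  \tau\sum_{l<m}B^l=\tau(I-B)^{-1}(I-B^m),
\end{equation}
whereas the exact marginal has covariance $\tau(I-B)^{-1}$.
The conditional law of $\bm x_m$ is exact.
The relative entropy of the pair with respect to the exact law is therefore
\begin{equation}
  \frac12\tr\bigl[-B^m-\ln(I-B^m)\bigr]\le N\|G\|^{4m}.
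\end{equation}
For $J\in\mathcal G$ and $n\le8\alpha N$ we have $\|G\|^2\le C\alpha\ln(1/\alpha)=(\ln N)^{-1+o(1)}$.
The relative entropy thus tends to zero for some $m=(1/2+o(1))\ln N/\ln\ln N$.
The case $n>8\alpha N$ has vanishing probability by Eq.~\eqref{eq:mgf}.
Pinsker's inequality and the bound for the types complete the proof. $\square$

\end{document}
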